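# HOW FAR THE ROOTS OF THE RESIDUAL POLYNOMIALS OF A CONJUGATE GRADIENT METHOD CAN LEAVE THE FIELD OF VALUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Manteuffel and Otto proved that the reciprocals of the roots of the residual polynomials of a preconditioned conjugate gradient method lie in the field of values of $(CA)^{-1}$. We extend this inclusion to a family of inequalities that constrain all of the roots jointly, relative to the field of values of $CA$ and of its resolvents. In particular, suppose a step reduces the error without annihilating it. Then the Green's function of the field of values of $CA$, summed over the roots, is at most the inverse hyperbolic tangent of the reduction factor. Neither normality nor definiteness is assumed, and this bound is best possible in every degree.

The proof rests on a weak majorization between the eigenvalues of an oblique section and the principal angles between its trial and test spaces. For the class of matrices with field of values in a given ellipse or segment, this majorization is sufficient as well as necessary. Finally, if the field of values excludes the origin and lies in a sector of half-angle $\beta<\pi/2$, the sum over the roots is at most $\log(24\sec^2\beta)$, whatever the step, the initial guess and the condition number. This last bound is sharp up to an additive constant.

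Key words: residual polynomials, orthogonal polynomials, harmonic Ritz values, field of values, principal angles, majorization

## 1. Introduction

### 1.1. Motivation

Consider a nonsingular system $A\underline x=\underline b$, a nonsingular preconditioner $C$ and a Hermitian positive definite matrix $B$. Put $M=CA$. Write $\underline e_k$ for the error at step $k$, and let $\underline s_0=M\underline e_0$. In exact arithmetic, the conjugate gradient method associated with $B$, $C$ and $A$ is determined by

$$\underline e_k\in\underline e_0+\mathcal K_k(\underline s_0,M),\qquad \underline e_k\perp_B\mathcal K_k(\underline s_0,M),\tag{1.1}$$

where $\mathcal K_k(\underline u,M)=sp\{\underline u,\dots,M^{k-1}\underline u\}$ (cf. [AMS90]). Thus $\underline e_k=\rho_k(M)\underline e_0$, where the *residual polynomial* $\rho_k$ has degree at most $k$ and $\rho_k(0)=1$. The *orthogonal polynomial* $\phi_k$ is the monic polynomial of degree $k$ for which $\underline p_k=\phi_k(M)\underline s_0$ is $B$-orthogonal to $\mathcal K_k(\underline s_0,M)$. With $\delta_k=\|\underline p_k\|_B^2$ and a step length $\alpha_{k-1}$ we have

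$$\rho_k(\lambda)=\rho_{k-1}(\lambda)-\alpha_{k-1}\lambda\phi_{k-1}(\lambda),\qquad \|\underline e_{k-1}\|_B^2=\|\underline e_k\|_B^2+|\alpha_{k-1}|^2\delta_{k-1}.\tag{1.2}$$

We assume throughout that $k\ge1$ and $\underline e_k\ne\underline0$. Then $\mathcal K_{k+1}(\underline e_0,M)$ has dimension $k+1$. Otherwise $\mathcal K_k(\underline e_0,M)$ would be invariant, and (1.1) would give $\underline e_k=\underline0$. The roots of $\phi_k$ are denoted by $\lambda_j$ and those of $\rho_k$ by $\hat\lambda_j$. The latter are now usually called harmonic Ritz values [PPV95].

Manteuffel and Otto [MaOt94] identified the $\lambda_j$ and the $1/\hat\lambda_j$ as eigenvalues of orthogonal sections of $M$ and $M^{-1}$, respectively (see also [Fr92]). They concluded that

$$\lambda_j\in\mathcal F_B(M),\qquad 1/\hat\lambda_j\in\mathcal F_B(M^{-1}),\tag{1.3}$$

where $\mathcal F_B$ denotes the $B$-field of values. The second inclusion leaves much open. When $0\in\mathcal F_B(M)$ it does not even bound the $\hat\lambda_j$, and it never says how many of them can be far from $\mathcal F_B(M)$. For $B$-self-adjoint $M$, [MaOt94] shows by interlacing that at most one lies outside. That argument is not available in general.

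Later work has clarified the problem in several ways. If the matrix is unrestricted, any admissible set of harmonic Ritz values can occur [DDM17]. Carden and Embree [CaEm12] restrict the eigenvalues of orthogonal sections by majorization, using the eigenvalues of the Hermitian part and the singular values. Hochstenbach, Singer and Zachlin [HSZ08] relate harmonic Ritz values to the fields of values of resolvents. Goossens and Roose [GoRo99] use the fact that the $\hat\lambda_j$ are eigenvalues of a rank-one modification of the Arnoldi matrix. To that modification one can apply Hansmann's inequality [Ha11],

$$\sum_{\theta\in\Sigma(Y)}\operatorname{dist}(\theta,\mathcal F(X))\le\|Y-X\|_{\rm trace}.\tag{1.4}$$

This gives the closest bound we know of for general matrices, and we compare with it in Section 2.5.

Let $g_\infty$ be the Green's function of $\mathcal F_B(M)$ with pole at infinity. It vanishes on that set and is positive elsewhere. We will show that, whenever step $k$ reduces the error,

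$$\sum_{j=1}^k g_\infty(\hat\lambda_j)\le\operatorname{artanh}\frac{\|\underline e_k\|_B}{\|\underline e_{k-1}\|_B}.\tag{1.5}$$

For GMRES, where $C=I$ and $B=A^*A$, the set $\mathcal F_B(M)$ is the ordinary field of values of $A$, and the quotient is that of consecutive residual norms. Inequality (1.5) is the member $\tau=\infty$ of a family indexed by a shift $\tau$ (Theorem 2.8). The member $\tau=0$ is the second inclusion in (1.3).

In Section 2 we derive these inequalities from a theorem on oblique sections, which has a converse for ellipses. Section 3 gives a bound that does not involve the progress of the iteration when $0\notin\mathcal F_B(M)$. In Section 4 we count the roots that lie away from the non-convex set used in [MaOt94] to describe the spectrum. Section 5 contains examples that establish sharpness.

### 1.2. Notation

Vectors are underlined, and we use the following symbols.

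| Symbol | Meaning |
|---|---|
| $\mathcal P_k$ | Polynomials of degree at most $k$. |
| $\Sigma(M)$ | Spectrum of $M$. |
| $\mathcal F_B(M)$ | The set of $\langle BM\underline x,\underline x\rangle$ with $\langle B\underline x,\underline x\rangle=1$; also $\mathcal F=\mathcal F_I$. |
| $\operatorname{Re}Z$ | The Hermitian part $(Z+Z^*)/2$. |
| $\mathcal D$ | The domain $1<\lvert w\rvert\le\infty$. |
| $\mathcal S$, $d$ | A compact convex set with more than one point, and its diameter. |
| $\psi$, $c$ | The conformal map $\psi(w)=cw+O(1)$, $c>0$, of $\mathcal D$ onto the exterior of $\mathcal S$. |
| $g_{\mathcal S}$ | Green's function: $g_{\mathcal S}(\psi(w))=\log\lvert w\rvert$, and $g_{\mathcal S}=0$ on $\mathcal S$. |

Roots and eigenvalues are counted with multiplicity. A member of $\mathcal P_k$ of degree $k-i$ is given $i$ roots at infinity. The similarity $M\mapsto B^{1/2}MB^{-1/2}$ carries each statement below to the Euclidean inner product, so *all proofs are written for $B=I$*.

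We recall some classical facts (cf. [Po75]). The function $g_{\mathcal S}$ is continuous and decreases when $\mathcal S$ is enlarged. We have $2c\le d\le4c$, and convexity gives $\operatorname{Re}(1+w\psi''/\psi')>0$ in $\mathcal D$.

Suppose $\Phi$ is analytic in $\mathcal D$, with $|\Phi|\le K$ and $\Phi(\infty)\ne0$. Suppose also that $\Phi$ vanishes at $\psi^{-1}(\theta_j)$ for each $\theta_j\notin\mathcal S$ in a finite list. Dividing by Blaschke factors and using the maximum principle yields

$$\sum_j g_{\mathcal S}(\theta_j)\le\log\frac K{|\Phi(\infty)|}.\tag{1.6}$$

## 2. The Roots

In Sections 2.1 and 2.2, $M$ may be any square matrix.

### 2.1. Oblique Sections

We need two lemmas. The first is known. Its positivity statement underlies the work of Delyon and Delyon [DeDe99] and Beckermann [Be05], and we include a proof for convenience.

**Lemma 2.1.** Suppose $\mathcal F(M)\subseteq\mathcal S$, and let

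$$N(w)=\frac{\psi(w)I-M}{w\psi'(w)}.\tag{2.1}$$

Then $N$ and $N^{-1}$ are analytic in $\mathcal D$, equal $I$ at infinity, and have positive semidefinite Hermitian parts. Moreover,

$$|\psi'(w)|\le c(1+|w|^{-2}),\qquad \operatorname{dist}(z,\mathcal S)\le d\sinh g_{\mathcal S}(z).\tag{2.2}$$

**Proof.** Let $z\in\mathcal S$ and $t\ge1$. By convexity, $\zeta\mapsto z+t(\zeta-z)$ maps the exterior of $\mathcal S$ into itself. The Schwarz lemma gives $|\psi^{-1}(z+t(\psi(w)-z))|\ge|w|$, with equality at $t=1$. Differentiating the logarithm at $t=1$, we get

$$\operatorname{Re}\frac{\psi(w)-z}{w\psi'(w)}\ge0.$$

Taking $z=\underline x^*M\underline x$ for unit vectors $\underline x$ shows that $\operatorname{Re}N\ge0$. The matrix $N$ is invertible because $\psi(w)\notin\Sigma(M)$, and $\operatorname{Re}N^{-1}=N^{-1}(\operatorname{Re}N)N^{-*}\ge0$.

The function $1+w\psi''/\psi'$ has positive real part and equals $1+O(w^{-2})$. By the Schwarz lemma, its real part is at least $(1-r^{-2})/(1+r^{-2})$, where $r=|w|$. This says that $|\psi'|/(1+r^{-2})$ is nondecreasing along rays, and its limit is $c$. Integrating the resulting bound along a ray gives $\operatorname{dist}(\psi(w),\mathcal S)\le c(r-1/r)\le d\sinh\log r$. $\square$

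**Lemma 2.2.** Suppose $Z$ is a $2k\times2k$ matrix with $\operatorname{Re}Z\ge0$ and lower left $k\times k$ block $Z_{21}$. Let $D$ be a positive diagonal $k\times k$ matrix and let $T=diag(D,D)$. Then $Z+T$ is nonsingular and

$$2^k\det D\;|\det Z_{21}|\le|\det(Z+T)|.\tag{2.3}$$

**Proof.** Nonsingularity follows from $\operatorname{Re}(Z+T)>0$. The matrix $Y=T^{-1/2}ZT^{-1/2}$ satisfies $\operatorname{Re}Y\ge0$, so $\|(I-Y)\underline x\|\le\|(I+Y)\underline x\|$ for every $\underline x$. Thus,

$$(I-Y)(I+Y)^{-1}=2T^{1/2}(Z+T)^{-1}T^{1/2}-I$$

is a contraction. Its lower left block, $2D^{1/2}[(Z+T)^{-1}]_{21}D^{1/2}$, therefore has determinant of modulus at most one. Jacobi's identity for the minors of an inverse gives

$$|\det[(Z+T)^{-1}]_{21}|=|\det Z_{21}|/|\det(Z+T)|,$$

which establishes (2.3). $\square$

Let the columns of $V$ and $W$ be bases of $k$-dimensional subspaces $\mathcal V$ and $\mathcal W$. Suppose the principal angles between these subspaces in the $B$-inner product satisfy

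$$\pi/2>\gamma_1\ge\dots\ge\gamma_k\ge0.\tag{2.4}$$

Then $W^*BV$ is nonsingular. We call $(W^*BV)^{-1}W^*BMV$ the *section of $M$ with trial space $\mathcal V$ and test space $\mathcal W$*. Its eigenvalues do not depend on the bases. We will use the identities

$$\operatorname{artanh}\sin\gamma=\operatorname{arsinh}\tan\gamma=\operatorname{arcosh}\sec\gamma=\log\frac{1+\sin\gamma}{\cos\gamma}.\tag{2.5}$$

**Theorem 2.3.** Suppose that $\mathcal F_B(M)\subseteq\mathcal S$ and that (2.4) holds. Let $\theta_1,\dots,\theta_k$ be the eigenvalues of the section, ordered so that $g_{\mathcal S}(\theta_j)$ is nonincreasing. Then

$$\sum_{j=1}^m g_{\mathcal S}(\theta_j)\le\sum_{j=1}^m\operatorname{artanh}\sin\gamma_j,\qquad m=1,\dots,k.\tag{2.6}$$

**Proof.** Choose orthonormal bases with $W^*V=\Gamma=diag(\cos\gamma_j)$. We begin with $m=k$. Let

$$Z(w)=[V\ \ W]^*\,N(w)\,[V\ \ W].$$

By Lemma 2.1, $Z$ is analytic in $\mathcal D$ and $\operatorname{Re}Z\ge0$. In addition,

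$$Z(\infty)=\begin{bmatrix}I&\Gamma\\ \Gamma&I\end{bmatrix},\qquad \det Z_{21}(w)=\det\Gamma\prod_{j=1}^k\frac{\psi(w)-\theta_j}{w\psi'(w)}.$$

Let $D=diag(t_j)$ with $t_j>0$, and define

$$\Phi(w)=\frac{2^k\det D\,\det Z_{21}(w)}{\det(Z(w)+T)}.$$

By Lemma 2.2, $\Phi$ is analytic in $\mathcal D$ and bounded by one. It vanishes at $\psi^{-1}(\theta_j)$ for each $\theta_j\notin\mathcal S$. Since $\det(Z(\infty)+T)=\prod_j((1+t_j)^2-\cos^2\gamma_j)$, inequality (1.6) yields

$$\sum_{j=1}^kg_{\mathcal S}(\theta_j)\le\sum_{j=1}^k\log\frac{t_j^2+2t_j+\sin^2\gamma_j}{2t_j\cos\gamma_j}.$$

Letting $t_j$ decrease to $\sin\gamma_j$ and using (2.5), we obtain (2.6) for $m=k$.

Now let $m<k$. Schur's theorem provides a $k\times m$ matrix $Q$ with orthonormal columns and a triangular matrix $R$ with diagonal $\theta_1,\dots,\theta_m$ such that

$$W^*MVQ=W^*VQR.$$

Let $\mathcal V'$ be the range of $VQ$, and let $\mathcal W'$ be its orthogonal projection onto $\mathcal W$. Both have dimension $m$. Since $\mathcal W'\subseteq\mathcal W$, the section with trial space $\mathcal V'$ and test space $\mathcal W'$ is $R$.

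The cosines of the principal angles $\gamma_1'\ge\dots\ge\gamma_m'$ between $\mathcal V'$ and $\mathcal W'$ are the singular values of $\Gamma Q$. By interlacing, the $j$th smallest of these is at least $\cos\gamma_j$, so $\gamma_j'\le\gamma_j$. Applying the first part of the proof to $\mathcal V'$ and $\mathcal W'$ gives the result. $\square$

When all angles vanish, Theorem 2.3 states that the eigenvalues of an orthogonal section lie in $\mathcal S$. When $k=1$, it confines the scaled $q$-numerical range, with $q=\cos\gamma_1$, to the region bounded by a level curve of $g_{\mathcal S}$. That range has recently been described in terms of similarity transformations in [AoOL26].

We next show that nothing can be added to (2.6) when $\mathcal S$ is an ellipse. We use Horn's theorem [Ho54]. Suppose $|w_1|\ge\dots\ge|w_p|>0$ and $\sigma_1\ge\dots\ge\sigma_p>0$ satisfy $\prod_{j\le m}|w_j|\le\prod_{j\le m}\sigma_j$ for every $m$, with equality for $m=p$. Then some $p\times p$ matrix has eigenvalues $w_j$ and singular values $\sigma_j$.

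**Theorem 2.4.** Suppose $\mathcal S$ is a filled ellipse, a disk or a segment, and let $B=I$. There is a matrix $M$ of order $3k$ with $\mathcal F(M)=\mathcal S$ that has the following property. Let angles $\gamma_j$ satisfy (2.4), and let complex numbers $\theta_j$, ordered as in Theorem 2.3, satisfy (2.6). Then some section of $M$ has these principal angles and these eigenvalues.

**Proof.** After an affine change of variable we may assume that $\psi(w)=w+b/w$ with $0\le b\le1$. Then $\mathcal S=\{z+b\bar z:|z|\le1\}$, which is the field of values of each matrix

$$J_p=\begin{bmatrix}0&2I_p\\2bI_p&0\end{bmatrix},\qquad p\ge1.$$

We take $M=J_k\oplus0_k$.

Suppose $\theta_1,\dots,\theta_p$ are the values outside $\mathcal S$, and let $w_j=\psi^{-1}(\theta_j)$ for $j\le p$. Put $\ell_j=\operatorname{artanh}\sin\gamma_j$, and define $\ell_j'$ by

$$\sum_{j\le m}\ell_j'=\min\Big\{\sum_{j\le m}\ell_j,\ \sum_{j\le p}\log|w_j|\Big\},\qquad m=1,\dots,k.$$

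The $\ell_j'$ are nonincreasing and $0\le\ell'_j\le\ell_j$. By (2.6), $\ell_j'=0$ for $j>p$, and Horn's theorem gives a $p\times p$ matrix $X$ with eigenvalues $w_j$ and singular values $e^{\ell_j'}$. Let

$$V=\begin{bmatrix}I\\X\end{bmatrix},\qquad W=\begin{bmatrix}X^*\\I\end{bmatrix}.$$

Then $W^*V=2X$ and $W^*J_pV=2(X^2+bI)$. The section of $J_p$ is thus $X+bX^{-1}$, whose eigenvalues are $\theta_1,\dots,\theta_p$. The cosines of the principal angles are the singular values of

$$2(I+XX^*)^{-1/2}X(I+X^*X)^{-1/2},$$

namely $1/\cosh\ell_j'$.

Each remaining $\theta_j$ is a one-dimensional orthogonal section of $J_1$. Up to a permutation, $J_k$ is the direct sum of $J_p$ and $k-p$ copies of $J_1$. Hence $J_k$ has a section with eigenvalues $\theta_1,\dots,\theta_k$ and orthonormal bases $V'$, $W'$ such that $W'^*V'=diag(1/\cosh\ell_j')$.

It remains to enlarge the angles. Let $\Lambda=diag(\cosh\ell_j'/\cosh\ell_j)\le I$, and use for $M$ the orthonormal bases

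$$\begin{bmatrix}V'\\0\end{bmatrix},\qquad\begin{bmatrix}W'\Lambda\\(I-\Lambda^2)^{1/2}\end{bmatrix}.$$

Both matrices of the pencil are multiplied on the left by $\Lambda$, so the eigenvalues are unchanged. The cosines become $1/\cosh\ell_j=\cos\gamma_j$. $\square$

### 2.2. Arbitrary Polynomials

Suppose $M$ is not a multiple of $I$. For a finite shift $\tau\notin\Sigma(M)$, let $M_\tau=(M-\tau I)^{-1}$, and let $M_\infty=M$. We define

$$g_\tau(\lambda)=g_{\mathcal F_B(M_\tau)}\Big(\frac1{\lambda-\tau}\Big),\qquad g_\infty(\lambda)=g_{\mathcal F_B(M)}(\lambda).\tag{2.7}$$

For $q\in\mathcal P_k$, let $q[\tau]=q(\tau)$ if $\tau$ is finite, and let $q[\infty]$ be the coefficient of $\lambda^k$.

**Theorem 2.5.** Suppose $\mathcal K_{k+1}(\underline u,M)$ has dimension $k+1$, and let $\tau\notin\Sigma(M)$ be finite or infinite. Put

$$\mu_k(\tau)=\min\{\|q(M)\underline u\|_B:\ q\in\mathcal P_k,\ q[\tau]=1\}.$$

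If $q\in\mathcal P_k$ has roots $z_1,\dots,z_k$ and $q[\tau]=1$, then

$$\|q(M)\underline u\|_B\ \ge\ \mu_k(\tau)\,\cosh\Big(\sum_{j=1}^kg_\tau(z_j)\Big).\tag{2.8}$$

**Proof.** Let $\mathcal L=\mathcal K_{k+1}(\underline u,M)$ and $\underline y=q(M)\underline u$. Let $\mathcal W$ be the orthogonal complement of $\underline y$ in $\mathcal L$, and let

$$\mathcal V=\{\chi(M)\underline u:\ \chi\in\mathcal P_k,\ \chi[\tau]=0\}.$$

These are hyperplanes in $\mathcal L$. All of their principal angles therefore vanish except possibly one, $\gamma$, which is the angle between their normals. The distance from $\underline y$ to $\mathcal V$ is $\mu_k(\tau)>0$, so

$$\cos\gamma=\mu_k(\tau)/\|\underline y\|.\tag{2.9}$$

Let $U=[\underline u,\dots,M^{k-1}\underline u]$, and let $W$ be a basis of $\mathcal W$. We claim that, for a constant $\kappa\ne0$,

$$\det W^*(M-\lambda I)U=\kappa\,q(\lambda).\tag{2.10}$$

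To see this, consider the $k+1$ columns of $[(M-\lambda I)U,\ \underline y]$. Their determinant with respect to the basis $\underline u,\dots,M^k\underline u$ is $\pm q(\lambda)$, because $\underline y$ equals $q(\lambda)\underline u$ plus a combination of the other columns. The map $[W,\underline y]^*$ is an isomorphism on $\mathcal L$. It takes these columns to a block triangular matrix with determinant $\|\underline y\|^2\det W^*(M-\lambda I)U$. This proves the claim.

If $\tau=\infty$, then $U$ is a basis of $\mathcal V$, and (2.10) shows that the section of $M$ has eigenvalues $z_j$. If $\tau$ is finite, then $V=(M-\tau I)U$ is a basis of $\mathcal V$, and

$$\det W^*(M_\tau-\zeta I)V=\kappa\,(-\zeta)^kq(\tau+1/\zeta).$$

The section of $M_\tau$ then has eigenvalues $1/(z_j-\tau)$. In either case, Theorem 2.3 applied to $M_\tau$ gives $\sum_jg_\tau(z_j)\le\operatorname{arcosh}\sec\gamma$. Together with (2.9), this is (2.8). $\square$

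For normal $M$ and $\tau=\infty$, Fejér's theorem [Fe22] says that the minimizing polynomial has its roots in the convex hull of the spectrum. Theorem 2.5 gives the price of placing roots elsewhere. The price is exact in the following sense.

**Corollary 2.6.** Let $\mathcal S$ be as in Theorem 2.4, and let $z_1,\dots,z_k$ be any finite points outside $\mathcal S$. There are a matrix $M$ of order $k+1$ with $\mathcal F(M)\subseteq\mathcal S$ and a cyclic vector $\underline u$ for which (2.8) is an equality, with $B=I$, $\tau=\infty$ and $q(\lambda)=\prod_j(\lambda-z_j)$.

**Proof.** Apply Theorem 2.4 with $\theta_j=z_j$, with $\operatorname{artanh}\sin\gamma_1=\sum_jg_{\mathcal S}(z_j)$, and with all other angles zero. The space $\mathcal L=\mathcal V+\mathcal W$ has dimension $k+1$. Let $M$ be the orthogonal section onto $\mathcal L$ of the matrix given by that theorem. Then $\mathcal F(M)\subseteq\mathcal S$, and the section determined by $\mathcal V$ and $\mathcal W$ is unchanged.

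The space $\mathcal V$ contains no eigenvector of $M$, since the corresponding eigenvalue would lie in $\mathcal S$ and be one of the $z_j$. Choose $\underline u\ne\underline0$ in $\mathcal L$ with $\underline u,\dots,M^{k-1}\underline u\in\mathcal V$. This is possible because it imposes only $k$ linear conditions. As $\mathcal V$ contains no nonzero invariant subspace, $\underline u$ is cyclic and $\mathcal V=\mathcal K_k(\underline u,M)$.

By (2.10), the normal to $\mathcal W$ in $\mathcal L$ is $q(M)\underline u$. Now (2.9) gives $\|q(M)\underline u\|=\mu_k(\infty)\cosh\sum_jg_{\mathcal S}(z_j)$. Since $g_\infty\ge g_{\mathcal S}$, equality must hold in (2.8). $\square$

For the applications we need $\mu_k(\tau)$ explicitly. Suppose $q,\chi_0,\dots,\chi_{k-1}\in\mathcal P_k$ generate a $B$-orthogonal basis of $\mathcal K_{k+1}(\underline u,M)$, and $q[\tau]\ne0$. The Cauchy–Schwarz inequality gives

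$$\mu_k(\tau)^{-2}=\frac{|q[\tau]|^2}{\|q(M)\underline u\|_B^2}+\sum_{j<k}\frac{|\chi_j[\tau]|^2}{\|\chi_j(M)\underline u\|_B^2}.$$

Applying (2.8) to $q/q[\tau]$, we obtain

$$\sinh^2\Big(\sum_{j=1}^kg_\tau(z_j)\Big)\le\frac{\|q(M)\underline u\|_B^2}{|q[\tau]|^2}\sum_{j<k}\frac{|\chi_j[\tau]|^2}{\|\chi_j(M)\underline u\|_B^2}.\tag{2.11}$$

### 2.3. Orthogonal Polynomials

We return to the iteration (1.1), and set

$$\omega_k(\tau)=\Big(\sum_{j<k}|\phi_j(\tau)|^2/\delta_j\Big)^{1/2}.$$

**Corollary 2.7.** The roots of $\phi_k$ satisfy $g_\infty(\lambda_j)=0$. If $\tau\notin\Sigma(M)$ is finite and $\phi_k(\tau)\ne0$, then

$$\sum_{j=1}^kg_\tau(\lambda_j)\le\operatorname{arsinh}\frac{\omega_k(\tau)\,\|\underline p_k\|_B}{|\phi_k(\tau)|}.\tag{2.12}$$

**Proof.** Take $\underline u=\underline s_0$, $q=\phi_k$ and $\chi_j=\phi_j$ in (2.11). For $\tau=\infty$, every $\chi_j[\tau]$ is zero. $\square$

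The first statement is the first inclusion in (1.3). With $\tau=0$, (2.12) limits how far the reciprocals of the $\lambda_j$ can leave $\mathcal F_B(M^{-1})$.

### 2.4. Residual Polynomials

We now come to the result announced in the introduction.

**Theorem 2.8.** Suppose $\underline e_k\ne\underline0$. If $\tau\notin\Sigma(M)$ is finite and $\rho_k(\tau)\ne0$, then

$$\sum_{j=1}^kg_\tau(\hat\lambda_j)\le\operatorname{arsinh}\frac{|\tau|\,\omega_k(\tau)\,\|\underline e_k\|_B}{|\rho_k(\tau)|}.\tag{2.13}$$

If $\|\underline e_k\|_B<\|\underline e_{k-1}\|_B$, then $\rho_k$ has degree $k$ and

$$\sum_{j=1}^kg_\infty(\hat\lambda_j)\le\operatorname{artanh}\frac{\|\underline e_k\|_B}{\|\underline e_{k-1}\|_B}.\tag{2.14}$$

**Proof.** The vectors $\underline p_j=M\phi_j(M)\underline e_0$, $j<k$, together with $\underline e_k$, form an orthogonal basis of $\mathcal K_{k+1}(\underline e_0,M)$. We may therefore take $\underline u=\underline e_0$, $q=\rho_k$ and $\chi_j(\lambda)=\lambda\phi_j(\lambda)$ in (2.11). For finite $\tau$ this is (2.13).

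If the error is reduced, (1.2) shows that $\rho_k[\infty]=-\alpha_{k-1}\ne0$. Also, $\chi_{k-1}[\infty]=1$, and $\chi_j[\infty]=0$ for $j<k-1$. The right-hand side of (2.11) is then

$$\frac{\|\underline e_k\|^2}{|\alpha_{k-1}|^2\delta_{k-1}}=\frac{\|\underline e_k\|^2}{\|\underline e_{k-1}\|^2-\|\underline e_k\|^2}=\tan^2\gamma,\qquad\text{where }\sin\gamma=\frac{\|\underline e_k\|}{\|\underline e_{k-1}\|}.\tag{2.15}$$

An application of (2.5) gives (2.14). $\square$

The angle in (2.15) is the largest principal angle between $\mathcal K_k(\underline e_0,M)$ and $\mathcal K_k(\underline s_0,M)$. Its connection with the reduction factor is familiar from [EiEr01].

### 2.5. Implications

At $\tau=0$ the right-hand side of (2.13) vanishes, and we recover $1/\hat\lambda_j\in\mathcal F_B(M^{-1})$. Every other admissible shift gives a further constraint on the same roots.

Inequality (2.14) has a consequence that needs no conformal map. Let $d$ be the diameter of $\mathcal F_B(M)$, and let $\gamma$ be as in (2.15). By (2.2),

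$$\sum_{j=1}^k\operatorname{arsinh}\frac{\operatorname{dist}(\hat\lambda_j,\mathcal F_B(M))}d\le\operatorname{arsinh}\tan\gamma.\tag{2.16}$$

Compare this with (1.4). The rank-one modification of the Arnoldi matrix has norm $h\tan\gamma$, where $h\le d$ is the last subdiagonal Arnoldi coefficient. Thus (1.4) bounds the sum of the distances by $h\tan\gamma\le d\tan\gamma$. The bound $d\tan\gamma$ also follows from (2.16), because $\sinh$ is superadditive on $[0,\infty)$.

When $h$ is much smaller than $d$, the perturbation bound can be the better one. Near stagnation, where $\tan\gamma$ is large, the two differ in kind. The number of roots that (1.4) permits beyond a fixed distance grows like $\tan\gamma$. The number permitted by (2.16) grows like $\log\tan\gamma$, and Section 5.2 shows that the logarithm is correct.

Theorem 2.5 also covers methods that are only nearly optimal, such as QMR or a sketched iteration. Suppose such a method produces the error $q(M)\underline e_0$, with $q\in\mathcal P_k$, $q(0)=1$ and $\|q(M)\underline e_0\|_B\le K\|\underline e_k\|_B$. Then the roots of $q$ satisfy

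$$\sum_{j=1}^kg_0(z_j)\le\operatorname{arcosh}K.\tag{2.17}$$

This is a stable form of the second inclusion in (1.3), which is the case $K=1$. The treatment of QMR in [MaOt94] uses an inner product that depends on the initial residual. In (2.17) the inner product is fixed.

## 3. The Special Case $CA$ Definite

Suppose $0\notin\mathcal F_B(M)$. After $M$ is multiplied by a scalar of modulus one, there is a $\beta<\pi/2$ such that

$$\mathcal F_B(M)\subseteq\{z\ne0:\ |\arg z|\le\beta\}.\tag{3.1}$$

An ill-conditioned matrix can converge slowly even when $\beta$ is small, and then the right-hand side of (2.14) is large. We show that the left-hand side nevertheless stays bounded. The proof combines Lemma 2.2 with a standard device, counting eigenvalues as zeros of a perturbation determinant (cf. [BGK09]).

**Theorem 3.1.** Suppose that (3.1) holds and $\underline e_k\ne\underline0$. Then $\rho_k$ has degree $k$, and

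$$\sum_{j=1}^kg_\infty(\hat\lambda_j)\le\log(24\sec^2\beta),\qquad\sum_{j=1}^kg_0(\lambda_j)\le\log(24\sec^2\beta).\tag{3.2}$$

**Proof.** Let $\mathcal S=\mathcal F(M)$. Let $\underline y=\underline e_k/\|\underline e_k\|$, and let $W$ be an orthonormal basis of $\mathcal K_k(\underline s_0,M)$. Write

$$[\underline y,W]^*M[\underline y,W]=\begin{bmatrix}a&\underline f^*\\\underline h&H\end{bmatrix}.$$

Here $a\in\mathcal S$, so $a\ne0$. Also, $\mathcal F(H)\subseteq\mathcal S$.

The matrix $M$ maps $\mathcal K_k(\underline e_0,M)$ into the orthogonal complement of $\underline y$. Hence the columns of $W-\underline y\,\underline f^*/a$ are a basis of $\mathcal K_k(\underline e_0,M)$. By (2.10), $\rho_k$ is a nonzero multiple of the characteristic polynomial of

$$H-\underline h\,\underline f^*/a.$$

In particular, its degree is $k$. If $\underline h\,\underline f^*=0$, all of its roots lie in $\mathcal S$. Otherwise write

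$$\underline h\,\underline f^*/a=\underline x\,\underline v^*,\qquad\|\underline x\|^2=\|\underline v\|^2=\nu=\|\underline h\|\,\|\underline f\|/|a|.$$

Define the $2\times2$ matrix and the scalar function

$$Z(w)=w\psi'(w)\,[\underline x,\underline v]^*(\psi(w)I-H)^{-1}[\underline x,\underline v],\qquad\Phi(w)=\frac{\psi'(w)+Z_{21}(w)/w}{\det(Z(w)+\nu I)}.$$

The numerator of $\Phi$ equals $\psi'\det(\psi I-H+\underline x\,\underline v^*)/\det(\psi I-H)$. It therefore vanishes at $\psi^{-1}(\hat\lambda_j)$ for each $\hat\lambda_j\notin\mathcal S$.

Lemma 2.1 gives $\operatorname{Re}Z\ge0$ and $|\psi'|\le2c$. The eigenvalues of $Z$ have nonnegative real parts, so $|\det(Z+\nu I)|\ge\nu^2$. Lemma 2.2 gives $|\det(Z+\nu I)|\ge2\nu|Z_{21}|$. Thus,

$$|\Phi|\le\frac{2c}{\nu^2}+\frac1{2\nu},\qquad\Phi(\infty)=\frac c{4\nu^2-|\underline v^*\underline x|^2}\ge\frac c{4\nu^2}.$$

From (1.6) we conclude that

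$$\sum_{j=1}^kg_\infty(\hat\lambda_j)\le\log(8+2\nu/c).\tag{3.3}$$

It remains to estimate $\nu$. Let $\underline z$ be a unit vector orthogonal to $\underline y$. The spectra of the Hermitian and skew-Hermitian parts of $M$ each have diameter at most $d$. Each part thus contributes at most $d/2$ to $|\underline z^*M\underline y|$ and to $|\underline y^*M\underline z|$. This gives $\|\underline h\|,\|\underline f\|\le d$.

Next, let $P=\operatorname{Re}M$. By (3.1), $P>0$ and $M=P^{1/2}(I+iY)P^{1/2}$, where $Y$ is Hermitian and $\|Y\|\le\tan\beta$. Since $\|I+iY\|\le\sec\beta$, both $|\underline z^*M\underline y|^2$ and $|\underline y^*M\underline z|^2$ are at most

$$\sec^2\beta\,(\underline y^*P\underline y)(\underline z^*P\underline z)\le|a|(|a|+d)\sec^2\beta.$$

The two estimates yield $\nu\le\min\{d^2/|a|,\ (|a|+d)\sec^2\beta\}$. Use the first expression if $|a|\ge d$ and the second otherwise. We get

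$$\nu\le2d\sec^2\beta\le8c\sec^2\beta,$$

and (3.3) gives the first inequality in (3.2).

For the second we reverse the Krylov sequence, as in [MaOt94]. The matrix $M^{-1}$ also satisfies (3.1). Apply (1.1) to $M^{-1}$ with initial error $M^k\underline s_0$. Since $\mathcal K_k(M^{k-1}\underline s_0,M^{-1})=\mathcal K_k(\underline s_0,M)$, the error at step $k$ is $\underline p_k\ne\underline0$. The residual polynomial is $\zeta^k\phi_k(1/\zeta)$, whose roots are the $1/\lambda_j$. The first inequality, applied to this iteration, completes the proof. $\square$

## 4. Counting the Roots

In [MaOt94] the spectrum is described by the possibly non-convex set

$$\mathcal G=\mathcal F_B(M)\cap\{\lambda:1/\lambda\in\mathcal F_B(M^{-1})\}.$$

The inclusions (1.3) place each family of roots in only one of the two sets being intersected. We can now bring both families close to $\mathcal G$ itself. For $\eta>0$, let

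$$\mathcal G_\eta=\{\lambda:\ g_\infty(\lambda)<\eta,\ g_0(\lambda)<\eta\}.\tag{4.1}$$

These are open neighborhoods of $\mathcal G$ whose intersection is $\mathcal G$.

**Corollary 4.1.** Suppose $0<\|\underline e_k\|_B<\|\underline e_{k-1}\|_B$. The number of roots of $\rho_k$ outside $\mathcal G_\eta$ is at most

$$\frac1\eta\operatorname{artanh}\frac{\|\underline e_k\|_B}{\|\underline e_{k-1}\|_B}.\tag{4.2}$$

If $\phi_k(0)\ne0$, the number of roots of $\phi_k$ outside $\mathcal G_\eta$ is at most

$$\frac1\eta\operatorname{arsinh}\frac{\omega_k(0)\|\underline p_k\|_B}{|\phi_k(0)|}.$$

If (3.1) holds, both numbers are at most $\eta^{-1}\log(24\sec^2\beta)$.

**Proof.** By (1.3), $g_0(\hat\lambda_j)=0$. A root of $\rho_k$ outside $\mathcal G_\eta$ must therefore contribute at least $\eta$ to the sums in (2.14) and (3.2). The argument for $\phi_k$ is the same, using $g_\infty(\lambda_j)=0$, (2.12) and (3.2). $\square$

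For normal matrices, degree-independent bounds on the number of stray zeros of orthogonal polynomials go back to Widom [Wi67]. Corollary 4.1 requires no normality, and its constants are explicit.

## 5. Examples

In all three examples $B=C=I$. We use the following consequence of monotonicity. Suppose the sets $\mathcal F(M_\epsilon)$ eventually lie in every neighborhood of $\mathcal S$, and $z_\epsilon\to z$. Then $\liminf g_{\mathcal F(M_\epsilon)}(z_\epsilon)\ge g_{\mathcal S}(z)$. Indeed, for each $\eta>0$ these sets eventually lie in $\{g_{\mathcal S}\le\eta\}$, whose Green's function is $\max\{g_{\mathcal S}-\eta,0\}$.

### 5.1. A Segment

Fix $0<\gamma<\pi/2$, and let $t=\tan\gamma$. Take $M=diag(1+it,1-it)$ and $\underline e_0=(1,1)^T$. Then $\hat\lambda_1=1+t^2$ and $\|\underline e_1\|/\|\underline e_0\|=\sin\gamma$. The field of values is the segment joining $1\pm it$, so $g_\infty(\hat\lambda_1)=\operatorname{arsinh}t$. Thus (2.14) is an equality.

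For $k>1$, append distinct interior points $\xi_1,\dots,\xi_{k-1}$ of the segment to the diagonal of $M$. Let $\chi(\lambda)=\prod_j(\lambda-\xi_j)$ and

$$\underline e_0=\big(\epsilon/\chi(1+it),\ \epsilon/\chi(1-it),\ 1,\dots,1\big)^T.$$

A basis of $\mathcal K_k(\underline e_0,M)$ consists of $\epsilon^{-1}\chi(M)\underline e_0=(1,1,0,\dots,0)^T$ and the vectors $L_j(M)\underline e_0$. Here the $L_j$ are the Lagrange polynomials for the nodes $\xi_j$. As $\epsilon\to0$, these vectors tend to the last $k-1$ coordinate vectors.

The trial space $\mathcal K_k(\underline e_0,M)$ and the test space $M\mathcal K_k(\underline e_0,M)$ therefore converge. Their limits are the spaces of the case $k=1$, each augmented by these coordinate vectors. Hence the roots tend to $1+t^2,\xi_1,\dots,\xi_{k-1}$, and the reduction factor at step $k$ tends to $\sin\gamma$.

Consequently, for each $k$, the function $\operatorname{artanh}$ in (2.14) cannot be replaced by a continuous function that is smaller at any point of $(0,1)$. This is so even for normal definite matrices.

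### 5.2. A Weighted Shift

Here all $k$ roots leave the field of values together. Let $k\ge2$, and let $\underline c_0,\dots,\underline c_k$ be the coordinate vectors. Define $M_\epsilon$ by

$$M_\epsilon\underline c_{j-1}=\sigma_j\underline c_j\quad(1\le j\le k),\qquad M_\epsilon\underline c_k=\epsilon\underline c_0,$$

where $\sigma_1=\sigma_k=\sqrt2$ and the other weights are one. The matrix is nonsingular for $\epsilon\ne0$. The limit $M_0$ is Crabb's matrix [Cr71], whose field of values is the closed unit disk.

Take $\underline e_0=\sin\gamma\,\underline c_0+\cos\gamma\,\underline c_k$. For $1\le j\le k$, the vector $M_0^j\underline e_0$ is a nonzero multiple of $\underline c_j$, and $M_0^k\underline e_0=2\sin\gamma\,\underline c_k$. As $\epsilon\to0$, we obtain

$$\underline e_{k-1}\to\underline e_0,\qquad\underline e_k\to\sin\gamma\,\underline c_0,\qquad\rho_k(\lambda)\to1-\frac{\lambda^k}{2\tan\gamma}.$$

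For $2\tan\gamma>1$, each root contributes at least $k^{-1}\log(2\tan\gamma)$ to the sum in (2.14) in the limit. The right-hand side tends to $\log(\sec\gamma+\tan\gamma)$. The limiting gap between the two sides is at most

$$\log\frac{1+\sin\gamma}{2\sin\gamma},$$

which tends to zero as $\gamma\to\pi/2$.

Now fix $\eta>0$, and choose $\gamma$ so that $\log(2\tan\gamma)=(k+\frac12)\eta$. For large $k$ and sufficiently small $\epsilon$, all $k$ roots lie outside $\mathcal G_\eta$, while (4.2) is less than $k+1$.

### 5.3. A Sector

Let $0<\beta<\pi/2$ and $t=\tan\beta$. Take

$$M_\epsilon=\begin{bmatrix}\epsilon^2&-\epsilon t\\\epsilon t&1\end{bmatrix},\qquad\underline s_0=\begin{bmatrix}0\\1\end{bmatrix},\qquad\epsilon>0.$$

This matrix is congruent to $M_1$, so it satisfies (3.1). The root of $\rho_1$ is $1/(M_\epsilon^{-1})_{22}=\sec^2\beta$. As $\epsilon\to0$ the field of values tends to $[0,1]$, and

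$$g_{[0,1]}(\sec^2\beta)=\operatorname{arcosh}(2\sec^2\beta-1)=\log\big((1+\sin\beta)^2\sec^2\beta\big).\tag{5.1}$$

Thus the growth in (3.2) as $\beta\to\pi/2$ is correct, and the constant $24$ cannot be lowered below $4$.

## 6. Concluding Remarks

The inclusions of Manteuffel and Otto are the zero-angle cases of Theorem 2.3. At nonzero angles the roots may leave the field of values, but their total excursion, measured by Green's function, is bounded by the angles alone. For the residual polynomial and the field of values of $CA$, the only angle involved is given by the reduction factor of the last step. Read in the other direction, (2.14) says that many distant roots can occur only at a step that nearly stagnates.

Two questions remain. We have proved the converse of Theorem 2.3 only for ellipses, disks and segments, and smaller bounds may hold for other convex sets. We have also not determined the best constant in Theorem 3.1. It would be interesting to know whether (5.1) is the true bound for every $\beta$.

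## References

[AMS90] S. F. Ashby, T. A. Manteuffel and P. E. Saylor, *A Taxonomy for Conjugate Gradient Methods*, SIAM J. Numer. Anal., 27 (1990), pp. 1542–1568.

[AoOL26] M. A. Aouichaoui and R. O'Loughlin, *Sharp Spectral Constants for Scaled q-Numerical Ranges*, arXiv:2608.09866, 2026.

[Be05] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.

[BGK09] A. Borichev, L. Golinskii and S. Kupin, *A Blaschke-Type Condition and Its Application to Complex Jacobi Matrices*, Bull. London Math. Soc., 41 (2009), pp. 117–123.

[CaEm12] R. Carden and M. Embree, *Ritz Value Localization for Non-Hermitian Matrices*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1320–1338.

[Cr71] M. J. Crabb, *The Powers of an Operator of Numerical Radius One*, Michigan Math. J., 18 (1971), pp. 253–256.

[DeDe99] B. Delyon and F. Delyon, *Generalization of von Neumann's Spectral Sets and Integral Representation of Operators*, Bull. Soc. Math. France, 127 (1999), pp. 25–41.

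[DDM17] K. Du, J. Duintjer Tebbens and G. Meurant, *Any Admissible Harmonic Ritz Value Set Is Possible for GMRES*, Electron. Trans. Numer. Anal., 47 (2017), pp. 37–56.

[EiEr01] M. Eiermann and O. G. Ernst, *Geometric Aspects of the Theory of Krylov Subspace Methods*, Acta Numerica, 10 (2001), pp. 251–312.

[Fe22] L. Fejér, *Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen*, Math. Ann., 85 (1922), pp. 41–48.

[Fr92] R. W. Freund, *Quasi-Kernel Polynomials and Their Use in Non-Hermitian Matrix Iterations*, J. Comput. Appl. Math., 43 (1992), pp. 135–158.

[GoRo99] S. Goossens and D. Roose, *Ritz and Harmonic Ritz Values and the Convergence of FOM and GMRES*, Numer. Linear Algebra Appl., 6 (1999), pp. 281–293.

[Ha11] M. Hansmann, *An Eigenvalue Estimate and Its Application to Non-Selfadjoint Jacobi and Schrödinger Operators*, Lett. Math. Phys., 98 (2011), pp. 79–95; arXiv:1006.5308.

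[HSZ08] M. E. Hochstenbach, D. A. Singer and P. F. Zachlin, *Eigenvalue Inclusion Regions from Inverses of Shifted Matrices*, Linear Algebra Appl., 429 (2008), pp. 2481–2496.

[Ho54] A. Horn, *On the Eigenvalues of a Matrix with Prescribed Singular Values*, Proc. Amer. Math. Soc., 5 (1954), pp. 4–7.

[MaOt94] T. A. Manteuffel and J. S. Otto, *On the Roots of the Orthogonal Polynomials and Residual Polynomials Associated with a Conjugate Gradient Method*, Numer. Linear Algebra Appl., 1 (1994), pp. 449–475.

[PPV95] C. C. Paige, B. N. Parlett and H. A. van der Vorst, *Approximate Solutions and Eigenvalue Bounds from Krylov Subspaces*, Numer. Linear Algebra Appl., 2 (1995), pp. 115–133.

[Po75] Ch. Pommerenke, "Univalent Functions," Vandenhoeck & Ruprecht, Göttingen, 1975.

[Wi67] H. Widom, *Polynomials Associated with Measures in the Complex Plane*, J. Math. Mech., 16 (1967), pp. 997–1013.
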